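\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb,booktabs,xcolor}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\OPTE}{\mathrm{OPT}_{\mathrm E}}
\newcommand{\OPTU}{\mathrm{OPT}_{\mathrm U}}
\newcommand{\alert}[1]{\textcolor{red}{#1}}

\title{Exact Sparsity Thresholds for Contiguous Allocation on a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider welfare maximization when indivisible items lie on a path and every agent, whose valuation is additive, must receive one block of consecutive items. In an $(a,b)$-sparse instance, no agent wants more than $a$ items and no item is wanted by more than $b$ agents. Kawase, Roy, and Sanpui gave a $1/a$-approximation algorithm for egalitarian social welfare and showed that exceeding $1/2$ is NP-hard on $(6,3)$-sparse instances. Assuming $\mathrm P\ne\mathrm{NP}$, we determine the best polynomial-time ratio for all $a\ge2$ and $b\ge1$. It is exactly $1/\lceil a/3\rceil$ for binary valuations. For general additive valuations, it is exactly $1/\lceil a/2\rceil$ if $b=1$ and exactly $1/(a-1)$ if $b\ge2$.

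The same authors proved that it is NP-complete to decide, on $(4,3)$-sparse instances, whether all items can go to agents who want them. We show that this problem is NP-complete if $a,b\ge3$ and is solvable in polynomial time otherwise. Maximizing utilitarian social welfare, in contrast, is APX-hard already on binary $(2,1)$-sparse instances. For binary valuations and any fixed $a$, we approximate it within $1-1/e$. For every $\varepsilon>0$, we show that the ratio $10/11+\varepsilon$ is NP-hard on such instances when $a$ is a sufficiently large constant.
\end{abstract}

\section{Introduction}
Suppose that several research groups share a telescope. A group can install its instrument only once, so it needs an uninterrupted sequence of nights. Only a few nights of the season are useful to any one group, and only a few groups compete for any one night. How much does this limited demand help the observatory to compute a good schedule?

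Two standard measures of a schedule are its \emph{utilitarian social welfare}, the total utility of the agents, and its \emph{egalitarian social welfare}, the utility of the worst-off agent. We refer to the two maximization problems as U-max and E-max. A related goal is a \emph{non-wasteful} allocation, in which every item is held by an agent who values it positively.

Kawase, Roy, and Sanpui~\cite{KRS} studied these problems on \emph{$(a,b)$-sparse} instances, where each agent wants at most $a$ items and each item is wanted by at most $b$ agents. When the order of the agents along the path is free, they proved the following.
\begin{itemize}
\item The existence of a non-wasteful allocation is NP-complete on binary $(4,3)$-sparse instances.
\item Distinguishing an egalitarian optimum of at least $2$ from one of at most $1$ is NP-hard on binary $(6,3)$-sparse instances.
\item U-max and E-max both admit $1/a$-approximation algorithms.
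\end{itemize}
They asked for better algorithms and better inapproximability bounds. This paper locates the boundary of tractability in $(a,b)$ for all three problems and closes the approximation gap for E-max.

\subsection{Our results}
Throughout, valuations are additive and the order of the agents is free. Our main result is that, for all $a\ge2$ and $b\ge1$, E-max on $(a,b)$-sparse instances has a polynomial-time $1/\rho$-approximation algorithm, where
\[
\rho=\begin{cases}
\lceil a/3\rceil&\text{for binary valuations},\\
\lceil a/2\rceil&\text{for general additive valuations with }b=1,\\
a-1&\text{for general additive valuations with }b\ge2,
\end{cases}
\]
and that, whenever $\rho>1$, achieving any larger ratio is NP-hard.

Section~\ref{sec:binary} treats binary valuations. For E-max we prove a finer statement. For fixed integers $1\le t\le T$, distinguishing an optimum of at least $T$ from an optimum below $t$ is NP-hard if $t\ge2$ and $a\ge\max\{2T,\,3T-2t+2\}$, and it takes polynomial time in every other case. We also classify the non-wasteful allocation problem and U-max for all $(a,b)$, and we bound the approximability of U-max for constant $a$ from both sides. These last two bounds do not match.

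Section~\ref{sec:additive} treats E-max with general additive valuations. Table~\ref{tbl:summary} compares our results with earlier ones.

\begin{table}[htb]
\centering\small
\caption{Results for $(a,b)$-sparse instances with $a\ge2$. ``Tight'' means optimal unless $\mathrm P=\mathrm{NP}$.}\label{tbl:summary}
\begin{tabular}{l|ll}
\toprule
&earlier&this paper\\\midrule
E-max, binary&$1/a$; NP-h above $1/2$ at $(6,3)$~\cite{KRS}&$1/\lceil a/3\rceil$, tight (Thms.~\ref{thm:binE}, \ref{thm:binEhard})\\
E-max, additive, $b=1$&$1/a$~\cite{KRS}&$1/\lceil a/2\rceil$, tight (Thms.~\ref{thm:b1}, \ref{thm:addhard})\\
E-max, additive, $b\ge2$&$1/a$~\cite{KRS}&$1/(a-1)$, tight (Thms.~\ref{thm:b2}, \ref{thm:addhard})\\\midrule
non-wasteful&NP-c at $(4,3)$~\cite{KRS}&NP-c if $a,b\ge3$, else P (Thms.~\ref{thm:nw}, \ref{thm:nwhard})\\
U-max, binary&NP-h at $(4,3)$~\cite{KRS}&APX-h at $(2,1)$ (Thm.~\ref{thm:21})\\
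U-max, binary, fixed $a$&$1/2$~\cite{BGNS,ABKR}&$1-1/e$ (Thm.~\ref{thm:Uapprox})\\
&&$10/11+\varepsilon$ NP-h for large $a$ (Thm.~\ref{thm:1011})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
Aumann et al.~\cite{ADH} studied welfare maximization with contiguous pieces, both for a cake and for indivisible items. They gave a $1/8$-approximation algorithm for U-max and ruled out ratios above $1/2$ for E-max unless $\mathrm P=\mathrm{NP}$. Arunachaleswaran et al.~\cite{ABKR} proved that U-max is APX-hard for cakes. They also raised the ratio to $1/2-o(1)$ by a reduction to weighted job interval selection, for which Bar-Noy et al.~\cite{BGNS} gave a $1/2$-approximation algorithm. For indivisible items, this reduction loses nothing.

Bouveret et al.~\cite{BCEIP} introduced connected allocation of the vertices of a graph. On a path, Misra et al.~\cite{MSVV} proved that U-max is NP-hard for binary $(4,4)$-sparse instances, a bound later lowered in~\cite{KRS}. Bandopadhyay et al.~\cite{BDDHS} recently analyzed exact U-max and E-max with respect to the graph class and the number of agents.

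Several of our tools come from earlier work. The E-max reductions in~\cite{ADH,KRS} place items of other agents between two items wanted by one agent. We use the same device, but add a separate agent for every conflicting combination of such positions, which is what produces gaps larger than $2$. Keil~\cite{Keil} used 2SAT to schedule jobs that have two candidate intervals each. Theorem~\ref{thm:Uapprox} adapts the configuration LP of Chuzhoy et al.~\cite{COR} for unweighted job interval selection, with the rounding of Fleischer et al.~\cite{FGMS}. The recent better ratios for throughput maximization~\cite{AGTW,CKK} concern unweighted jobs with time windows and do not cover U-max. Finally, the weights in Theorem~\ref{thm:1011} follow the $10/11$ bound of Chakrabarty and Goel~\cite{CG} for generalized assignment.

\section{Preliminaries}
We write $[k]=\{1,\dots,k\}$. An instance consists of agents $N=[n]$, items $M=\{g_1,\dots,g_m\}$ lying on a path in this order, and values $v_i(g)\in\mathbb Z_{\ge0}$. We put $v_i(X)=\sum_{g\in X}v_i(g)$. Agent $i$ \emph{wants} $g$ if $v_i(g)>0$, and $S_i$ is the set of items that $i$ wants. As in~\cite{KRS}, every item is wanted by some agent. An instance is \emph{binary} if all item values are $0$ or $1$. Since sparsity is defined by upper bounds, hardness for $(a,b)$ extends to all larger parameters.

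A \emph{block} is a possibly empty set of consecutive items. The \emph{hull} of a set of items is the smallest block containing it. A \emph{gap} is the position between two adjacent items, and a block \emph{spans} the gap if it contains both of them.

A \emph{partial allocation} is a tuple $\bA=(A_1,\dots,A_n)$ of disjoint blocks. It is an \emph{allocation} if the blocks cover $M$. Every partial allocation can be completed by enlarging blocks, which lowers no utility, so it suffices to construct partial allocations. The maxima of $\sum_iv_i(A_i)$ and $\min_iv_i(A_i)$ are denoted by $\OPTU$ and $\OPTE$. A binary instance has a non-wasteful allocation exactly when $\OPTU=m$.

An \emph{$\alpha$-approximation algorithm} runs in polynomial time and achieves at least $\alpha$ times the optimum. A \emph{$(T,t)$-procedure} runs in polynomial time and, whenever $\OPTE\ge T$, gives every agent value at least $t$. Its output is arbitrary when $\OPTE<T$. Note that $\OPTE$ is among the $O(nm^2)$ values that agents assign to blocks. Thus, given a $(T,T/\rho)$-procedure for positive $T$, we get a $1/\rho$-approximation algorithm by trying all these values and keeping the best output.

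In reductions from 3SAT, every clause contains three distinct variables. This version is NP-complete~\cite{GJ}.

\section{Binary Setting}\label{sec:binary}
All instances in this section are binary. The following example shows where the threshold for E-max comes from.

\begin{example}
Suppose that $\OPTE\ge4$ and that we aim for value $2$. Number the items wanted by an agent from left to right. If there are nine, then any four consecutive ones include $\{3,4\}$ or $\{6,7\}$, so the agent faces only a two-way choice. If there are ten, then no two of the ranges $1$--$4$, $4$--$7$, and $7$--$10$ share a pair. The agent then faces a three-way choice, which can encode a clause.
\end{example}

We present the algorithms first and the reductions afterwards.

\subsection{Approximation for E-max}
\begin{lemma}\label{lem:proc}
Let $1\le t\le T$ be integers. Binary $(a,b)$-sparse instances admit a $(T,t)$-procedure in each of the following cases: {\rm(i)} $t=1$; {\rm(ii)} $a\le2T-1$; {\rm(iii)} $a\le3T-2t+1$.
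\end{lemma}
\begin{proof}
Let $\bA^*$ give every agent value at least $T$. Then $a_i:=|S_i|$ satisfies $T\le a_i\le a$. Let $W_i[p,q]$ be the hull of the $p$th through $q$th items of $S_i$. For each $i$, there is an index $s_i$ with
\[
W_i[s_i,s_i+T-1]\subseteq A_i^*,\qquad 1\le s_i\le a_i-T+1 .
\]

In case (i), we match the agents to distinct items that they want. The allocation $\bA^*$ shows that such a matching exists.

In case (ii), we have $s_i\le T\le s_i+T-1$, so $A^*_i$ contains the $T$th item of $S_i$. Sorting the agents by the positions of these items therefore recovers their order in $\bA^*$. For a prescribed order, E-max can be solved exactly in polynomial time~\cite[Theorem~3]{KRS}, and we obtain value at least $T$.

In case (iii), we consider two candidate blocks of value $t$ for each agent:
\[
L_i=W_i[T-t+1,\,T],\qquad R_i=W_i[a_i-T+1,\,a_i-T+t].
\]
If $s_i\le T-t+1$, then $L_i\subseteq A_i^*$. Otherwise $s_i+T-1\ge2T-t+1\ge a_i-T+t$, and hence $R_i\subseteq A_i^*$. So one candidate per agent can be chosen without overlaps. Such a choice is found by 2SAT, with one variable per agent and one clause for each intersecting pair of candidates of different agents.
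\end{proof}

\begin{theorem}\label{thm:binE}
E-max on binary $(a,b)$-sparse instances has a $1/\lceil a/3\rceil$-approximation algorithm. In particular, it is solvable in polynomial time for $a\le3$.
\end{theorem}
\begin{proof}
Let $T$ be a positive integer. If $T\le\lceil a/3\rceil$, case (i) of Lemma~\ref{lem:proc} gives value $1\ge T/\lceil a/3\rceil$. If $T>a/2$, case (ii) gives value $T$. In the remaining case, $a\le3T-3$ and $T\le a/2$. Case (iii) then applies with $t=2$, and $2\ge4T/a\ge T/\lceil a/3\rceil$.
\end{proof}

\subsection{Algorithms for U-max}
We first decide whether $\OPTU=m$. A \emph{run} of agent $i$ is a maximal nonempty block contained in $S_i$.

\begin{theorem}\label{thm:nw}
If $a\le2$ or $b\le2$, then in polynomial time we can find a non-wasteful allocation of an $(a,b)$-sparse instance or determine that none exists.
\end{theorem}
\begin{proof}
A non-wasteful allocation exists if and only if $M$ can be covered by selecting at most one run per agent. Indeed, each nonempty bundle of such an allocation lies in a run of its owner. Conversely, given a cover, process the selected runs in order of their left ends, and delete from each the items of the earlier runs. This removes a prefix of each run and leaves a non-wasteful allocation.

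If $b\le2$, introduce a Boolean variable for each run of each agent. Forbidding two runs of the same agent is a clause of size two, and covering an item is a clause of size at most two. So the problem is an instance of 2SAT.

If $a\le2$, an agent with a run of two items has no other run, and we may select it. All other runs are single items. It remains to match the uncovered items to distinct remaining agents who want them.
\end{proof}

Next, we approximate $\OPTU$. Sparsity lets us cut the path into segments of constant length at little cost, after which the method of~\cite{COR,FGMS} applies. Let $\beta_a=1-(1-1/a)^a$, and note that $\beta_a>1-1/e$.

\begin{theorem}\label{thm:Uapprox}
For fixed $a$ and $\varepsilon>0$, and arbitrary $b$, U-max on binary $(a,b)$-sparse instances has a deterministic $(\beta_a-\varepsilon)$-approximation algorithm. In particular, the ratio $1-1/e$ is achievable for every fixed $a$.
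\end{theorem}
\begin{proof}
Take a maximal matching between agents and items that they want. Every item is wanted by a matched agent, so $m\le a\cdot\OPTU$. Cut the path into segments of $L=\lceil a^2/\varepsilon\rceil$ items, the last possibly shorter. At most $m/L$ blocks of an optimal allocation span a cut. Discarding them loses at most $am/L\le\varepsilon\OPTU$.

Let $\mathcal C_k$ be the set of partial allocations inside segment $k$ in which every nonempty block has positive value for its owner. As $|\mathcal C_k|\le(n+1)^L$, the following linear program in variables $y_{k,C}\ge0$ has polynomial size:
\[
\max\sum_k\sum_{C\in\mathcal C_k}y_{k,C}\sum_{i\in N}v_i(C_i)
\quad\text{s.t.}\quad
\sum_{C\in\mathcal C_k}y_{k,C}=1\ \ (\forall k),\qquad
\sum_k\sum_{C\in\mathcal C_k:\,C_i\ne\emptyset}y_{k,C}\le1\ \ (\forall i).
\]
Its optimum is at least $(1-\varepsilon)\OPTU$. Given an optimal solution, draw $C\in\mathcal C_k$ with probability $y_{k,C}$, independently for each $k$. Each agent keeps the best block offered to her.

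Fix $i\in N$ and $h\in[a]$. Let $p_k$ be the probability that segment $k$ offers $i$ value at least $h$, and put $P=\sum_kp_k\le1$. At most $a$ of the $p_k$ are nonzero. By the AM--GM inequality and concavity, agent $i$ obtains at least $h$ with probability
\[
1-\prod_k(1-p_k)\ \ge\ 1-(1-P/a)^a\ \ge\ \beta_aP .
\]
The sum of $P$ over all $i$ and $h$ is the objective value of the program. Hence the expected welfare is at least $\beta_a(1-\varepsilon)\OPTU$. The same product formula gives the expectation after any draws have been fixed, so the method of conditional expectations derandomizes the algorithm.
\end{proof}

\subsection{NP-hardness of E-max}\label{sec:checkers}
All our E-max reductions, including those in Section~\ref{sec:additive}, use one construction. It starts from a \emph{base instance}, an integer $T\ge1$, and a family of nonempty \emph{forbidden sets} of gaps. A partial allocation of the base instance is \emph{safe} if every forbidden set contains a gap that no block spans.

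For each forbidden set $F$, we add a \emph{checker agent} and insert into every gap of $F$ a \emph{packet} of new items wanted only by this checker. Depending on the reduction, a packet is either $T$ consecutive items of value $1$ or one item of value $T$. Packets in the same gap are placed one after another. We call the result the \emph{extended instance}.

\begin{lemma}\label{lem:check}
Let $1\le\tau\le T$. The extended instance satisfies $\OPTE\ge\tau$ if and only if the base instance has a safe partial allocation giving every base agent value at least $\tau$.
\end{lemma}
\begin{proof}
Given a safe partial allocation, replace each block by its hull in the extended path. The hulls are disjoint, and they contain new items only from spanned gaps. Each checker can therefore take her packet in an unspanned gap, which is worth $T$.

Conversely, take an allocation of the extended instance with egalitarian social welfare at least $\tau$. Restrict the bundles of the base agents to the base items. This gives disjoint blocks of the base instance with unchanged values. If they spanned all gaps of a forbidden set, then base agents would hold all packets of its checker, leaving her with value $0$.
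\end{proof}

\begin{theorem}\label{thm:binEhard}
Fix integers $a,b\ge1$ and $1\le t\le T$. On binary $(a,b)$-sparse instances, distinguishing $\OPTE\ge T$ from $\OPTE<t$ is NP-hard if
\[
t\ge2\quad\text{and}\quad a\ge\max\{2T,\ 3T-2t+2\},
\]
and can be done in polynomial time otherwise. Consequently, for $a\ge4$, approximating E-max on binary $(a,1)$-sparse instances within any ratio larger than $1/\lceil a/3\rceil$ is NP-hard.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:proc} covers the polynomial cases. For hardness, we may assume that $b=1$ and $a=\max\{2T,3T-2t+2\}$. Then $0\le3T-2-a\le2(t-2)$, so we can choose $d_1,d_2\in\{0,\dots,t-2\}$ with $d_1+d_2=3T-2-a$.

Let $\varphi$ be a 3SAT formula. For each clause $\ell_1\vee\ell_2\vee\ell_3$, the base instance has a \emph{clause agent} and a segment of $a$ consecutive items wanted only by her. Number the gaps inside the segment $1,\dots,a-1$, and define the following integer intervals of gaps:
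\begin{align*}
G_1&=[1,\,T-1],& G_2&=[T-d_1,\,a-T+d_2],& G_3&=[a-T+1,\,a-1],\\
P_1&=[1,\,T-1-d_1],& P_2&=[T,\,a-T],& P_3&=[a-T+1+d_2,\,a-1].
\end{align*}
Label every gap in $P_k$ with the literal $\ell_k$. The labeling has two properties.
\begin{enumerate}
\item Each $G_k$ consists of $T-1$ consecutive gaps of the segment and is disjoint from $P_{k'}$ for $k'\ne k$. Hence the segment has a block of value $T$ that spans no label other than $\ell_k$.
\item The unlabeled gaps of the segment form two intervals of lengths $d_1,d_2\le t-2$. They are separated by $P_2$, which is nonempty because $a\ge2T$. A block worth at least $t$ to the clause agent spans $t-1$ consecutive gaps of her segment, and thus a labeled one.
\end{enumerate}
The forbidden sets are all pairs of gaps with complementary labels, and each packet consists of $T$ items of value $1$. A checker wants $2T\le a$ items. So the extended instance is binary and $(a,1)$-sparse, and it has polynomial size. Table~\ref{tbl:ex} shows an example.

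\begin{table}[htb]
\centering
\caption{The extended instance for $(x_1\vee x_2\vee x_3)\wedge(\overline x_1\vee\overline x_2\vee x_4)$ with $a=4$ and $T=t=2$. A column headed by a literal lists the items inserted into the gap with that label. The red blocks correspond to setting $x_1$ true and $x_2$ false.}\label{tbl:ex}
\begin{tabular}{l||ccccccc|ccccccc}
\toprule
&&$x_1$&&$x_2$&&$x_3$&&&$\overline x_1$&&$\overline x_2$&&$x_4$&\\\midrule
clause 1&\alert1&\alert{00}&\alert1&00&1&&1&0&00&0&00&0&&0\\
clause 2&0&00&0&00&0&&0&1&00&\alert1&\alert{00}&\alert1&&1\\\midrule
checker 1&0&11&0&00&0&&0&0&\alert{11}&0&00&0&&0\\
checker 2&0&00&0&\alert{11}&0&&0&0&00&0&11&0&&0\\
\bottomrule
\end{tabular}
\end{table}

If $\varphi$ has a satisfying assignment, give each clause agent the block from property~1 for one of her true literals. Only true labels are spanned, so this partial allocation is safe. Lemma~\ref{lem:check} gives $\OPTE\ge T$.

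Conversely, if $\OPTE\ge t$, then Lemma~\ref{lem:check} yields a safe partial allocation with all values at least $t$. No two spanned labels are complementary, so some assignment makes all of them true. By property~2, this assignment satisfies every clause.

For the last statement, take $t=2$ and $T=\lceil a/3\rceil\ge2$. Then $a\ge3T-2\ge2T$, so it is NP-hard to distinguish $\OPTE\ge\lceil a/3\rceil$ from $\OPTE\le1$.
\end{proof}

\subsection{NP-hardness of U-max}
We begin with the counterpart of Theorem~\ref{thm:nw}. The reduction refines the one in~\cite{KRS}: their variable agent, who wants four items, is replaced by two agents who share a new item.

\begin{theorem}\label{thm:nwhard}
Deciding whether a binary $(3,3)$-sparse instance has a non-wasteful allocation is NP-complete.
\end{theorem}
\begin{proof}
Membership in NP is clear. 3SAT remains NP-hard when every literal occurs exactly twice~\cite{DD}. Given such a formula, place the following items from left to right: two adjacent \emph{occurrence items} for each literal, one per occurrence; a single \emph{divider item}; one \emph{switch item} per variable; and one \emph{clause item} per clause. The agents are as follows.
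\begin{itemize}
\item Each literal has a \emph{literal agent}, who wants its two occurrence items and the switch item of its variable.
\item Each occurrence has an \emph{occurrence agent}, who wants its occurrence item and the item of its clause.
\item A \emph{divider agent} wants the divider item.
\end{itemize}
This instance is $(3,3)$-sparse.

Given a satisfying assignment, the agent of each true literal takes its two occurrence items, and the agent of each false literal takes the switch item. The occurrence items of false literals go to their occurrence agents. Each clause item goes to the occurrence agent of a true literal of that clause. This allocation is non-wasteful.

Conversely, in a non-wasteful allocation the divider agent holds the divider item, so nobody holds items on both sides of it. Exactly one of the two literal agents of a variable holds its switch item, and we declare that literal false. A clause item is held by the occurrence agent of some literal $\ell$ of the clause. Her occurrence item must then be held by the literal agent of $\ell$, who therefore does not hold the switch item. Thus $\ell$ is true.
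\end{proof}

For $a=1$, U-max is solved by giving each item to an agent who values it most. Every other choice of $(a,b)$ is hard, including those covered by Theorem~\ref{thm:nw}.

\begin{theorem}\label{thm:21}
U-max is APX-hard on binary $(2,1)$-sparse instances.
\end{theorem}
\begin{proof}
Maximum independent set is APX-hard on cubic graphs~\cite{AK}. Let $G=(V,E)$ be a cubic graph with independence number $\alpha$. For each vertex, we place five consecutive items followed by a divider item. The first and fifth items are wanted by a \emph{vertex agent}. Each of the three middle items is wanted by the \emph{edge agent} of a different incident edge. Each divider item is wanted by its own agent. The instance is $(2,1)$-sparse and has $n=7|V|/2\le14\alpha$ agents, since $\alpha\ge|V|/4$.

Given a maximum independent set, let each of its vertex agents take all five items, and let every other vertex agent take her first item. Each edge agent takes her item at an endpoint outside the set, and each divider agent takes her item. Hence $\OPTU\ge n+\alpha$.

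Now consider any allocation. Its welfare is $w=n+n_2-n_0$, where $n_j$ agents have value $j$. An edge agent with value $2$ holds a divider item, whose agent then has value $0$, and different edge agents hold different divider items. Let $U$ be the set of vertices whose agents have value $2$, and let $E(U)$ be the set of edges inside $U$. The agents of $E(U)$ have value $0$. Therefore $w\le n+|U|-|E(U)|$. Removing one endpoint of each edge of $E(U)$ from $U$ leaves an independent set of size at least $w-n$.

It follows that $\OPTU=n+\alpha$. Moreover, an allocation with $w\ge(1-\delta)\OPTU$ yields an independent set of size at least $(1-15\delta)\alpha$.
\end{proof}

For larger $a$, we obtain an explicit bound from the bounded-occurrence form of H\aa stad's theorem~\cite{Has} (see also~\cite{CC}). It concerns systems of linear equations modulo $2$ with three distinct variables per equation. For every $\eta\in(0,1/4)$, there is a constant $D$ such that, for systems in which each variable occurs at most $D$ times, the following cases are NP-hard to distinguish: some assignment violates at most an $\eta$ fraction of the equations, or every assignment violates at least a $1/2-\eta$ fraction.

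\begin{theorem}\label{thm:1011}
For every $\varepsilon>0$, there is a constant $a$ such that approximating U-max within $10/11+\varepsilon$ is NP-hard on binary $(a,1)$-sparse instances.
\end{theorem}
\begin{proof}
Take a system as above with $s$ equations, in which variable $x$ occurs $d_x\ge1$ times. Thus $\sum_xd_x=3s$. By taking disjoint copies, we may assume that $s\ge D/\eta$. Fix an even integer $q\ge1/\eta$.

For each variable $x$ and each $c\in\{0,1\}$, the path has a \emph{region} $R_{x,c}$ made of $q$ consecutive blocks, called \emph{cells}. All regions with $c=0$ precede all regions with $c=1$. Each cell of $R_{x,c}$ contains $q^2d_x/2$ items wanted only by a \emph{variable agent} $x$.

Consider an equation on $x,y,z$ and one of the four assignments $(c_x,c_y,c_z)$ that violate it. For every choice of one cell from each of $R_{x,c_x}$, $R_{y,c_y}$, and $R_{z,c_z}$, we create a \emph{test agent} and add to each of the three cells an item wanted only by her. The order within a cell is arbitrary. There are $4q^3s$ test agents, and the instance is $(q^3D,1)$-sparse.

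Suppose that an assignment $\sigma$ violates at most $\eta s$ equations. Giving $R_{x,\sigma(x)}$ to each agent $x$ yields total value $3q^3s/2$. Only $q^3$ test agents per violated equation lose all three of their items, and each of the others can take one. Hence $\OPTU\ge(11/2-\eta)q^3s$.

Suppose instead that every assignment violates at least $(1/2-\eta)s$ equations, and fix an allocation. At most one variable agent meets both of her regions, since such an agent spans the gap between the two groups of regions. Her value is at most $q^3D$. For her, we set $p_x=0$ and $\sigma(x)=0$. For every other $x$, choose $\sigma(x)$ so that her block misses $R_{x,1-\sigma(x)}$, and let $p_x$ be the fraction of cells of $R_{x,\sigma(x)}$ that it contains entirely. The block meets at most two further cells of this region, so its value is at most $(p_x+2/q)q^3d_x/2$.

For each equation on $x,y,z$ violated by $\sigma$, at least $q^3p_xp_yp_z$ of its test agents get value $0$. A test agent with value above $1$ spans a border between regions. There are fewer than $6s$ borders, so the total excess of test agents over value $1$ is at most $12s$. The welfare divided by $q^3$ is therefore at most
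\[
4s+\Phi(\sigma,p)+\frac{3s}{q}+\frac{12s}{q^3}+D,
\qquad\text{where}\quad
\Phi(\sigma,p)=\sum_x\frac{p_xd_x}{2}-\sum_{\substack{\text{equations on }x,y,z\\\text{violated by }\sigma}}p_xp_yp_z .
\]
The last three terms of the bound add up to at most $7\eta s$.

To bound $\Phi$, fix a variable $x$. Let $\lambda_c$ be the sum of $p_yp_z$ over the equations on $x,y,z$ that are violated when $\sigma(x)$ is set to $c$. Each equation containing $x$ is violated for exactly one $c$, so $\lambda_0+\lambda_1\le d_x$. The terms of $\Phi$ involving $x$ sum to $p_x(d_x/2-\lambda_{\sigma(x)})$, which is at most the nonnegative number $d_x/2-\min\{\lambda_0,\lambda_1\}$. So we can set $p_x=1$ and choose $\sigma(x)$ anew without decreasing $\Phi$. Doing this for each variable in turn shows that
\[
\Phi(\sigma,p)\le 3s/2-(1/2-\eta)s=(1+\eta)s .
\]
Thus $\OPTU\le(5+8\eta)q^3s$. For small $\eta$, the ratio $(5+8\eta)/(11/2-\eta)$ is below $10/11+\varepsilon$.
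\end{proof}

\section{General Additive Setting}\label{sec:additive}
We now return to E-max and allow arbitrary nonnegative integer values. A single item may now satisfy an agent, and the threshold depends on whether agents can compete for the same item.

\subsection{Approximation for E-max}
We give two $(T,T/\rho)$-procedures. In both, an item $g$ is \emph{large} for agent $i$ if $v_i(g)\ge T/\rho$, and $\bA^*$ denotes an allocation in which every agent has value at least $T>0$. The first procedure adds a preliminary step to the matching algorithm of~\cite{KRS}.

\begin{theorem}\label{thm:b2}
For $a\ge2$ and any $b$, E-max on $(a,b)$-sparse instances has a $1/(a-1)$-approximation algorithm. In particular, it is solvable in polynomial time for $a\le2$.
\end{theorem}
\begin{proof}
Let $\rho=a-1$. If $S_i\not\subseteq A_i^*$, then $A_i^*$ contains at most $a-1$ items of $S_i$, and one of them is large for $i$. It follows that an agent with no large item has the whole hull of $S_i$ inside $A_i^*$. It also follows that an agent with a large item has one inside $A_i^*$.

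We give each agent of the first kind the hull of $S_i$. We then match the agents of the second kind to distinct large items outside these hulls. Since the bundles of $\bA^*$ are disjoint, the hulls are disjoint and the matching exists.
\end{proof}

If $b=1$, an agent can lose a large item only when another agent's block encloses it. Algorithm~\ref{alg:b1} therefore hands out blocks only when it has to. An agent with no large item left receives the items common to all of her remaining options.

\begin{algorithm}[htb]
\caption{A $(T,T/\rho)$-procedure for $b=1$ and $\rho=\lceil a/2\rceil$}\label{alg:b1}
$X\gets\emptyset$ and $I\gets N$\;
\While{some $i\in I$ has no large item in $M\setminus X$}{
 $\mathcal B\gets\{B\subseteq M\setminus X: B\text{ is a block and }v_i(B)\ge T\}$\;
 \lIf{$\mathcal B=\emptyset$}{\Return an arbitrary allocation}
 $A_i\gets\bigcap_{B\in\mathcal B}B$, \ $X\gets X\cup A_i$, \ $I\gets I\setminus\{i\}$\;
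}
\lForEach{$i\in I$}{$A_i\gets\{g\}$ for some $g\in M\setminus X$ that is large for $i$}
\Return $(A_1,\dots,A_n)$\;
\end{algorithm}

\begin{theorem}\label{thm:b1}
E-max on $(a,1)$-sparse instances has a $1/\lceil a/2\rceil$-approximation algorithm.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:b1} performs at most $n$ iterations, each examining $O(m^2)$ blocks. We show by induction that every block assigned in the loop satisfies $A_i\subseteq A_i^*$ and $v_i(A_i)\ge T/\rho$.

When $i$ is selected, $X$ lies within the bundles that $\bA^*$ gives to other agents. Hence $A_i^*\in\mathcal B$, and so $A_i\subseteq A_i^*$. Choose $P\in\mathcal B$ with the leftmost right end and $Q\in\mathcal B$ with the rightmost left end. Then $A_i=P\cap Q$. No item of $P\cup Q$ is large for $i$, so $Q$ contains at least $\rho+1$ items of $S_i$. Consequently, $P\setminus Q$ contains at most $a-\rho-1\le\rho-1$ items of $S_i$, and
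\[
v_i(A_i)=v_i(P)-v_i(P\setminus Q)\ge T-(\rho-1)\frac T\rho=\frac T\rho .
\]
When the loop ends, every remaining agent has a large item outside $X$. These items are distinct because $b=1$.
\end{proof}

\subsection{NP-hardness of E-max}
We show that neither ratio can be improved. We use the construction of Section~\ref{sec:checkers} again, this time with variables in the base instance and clauses enforced by the checkers.

\begin{theorem}\label{thm:addhard}
Fix $a\ge3$. Distinguishing $\OPTE\ge T$ from $\OPTE\le1$ is NP-hard
\begin{itemize}
\item[\rm(i)] on $(a,1)$-sparse instances with $T=\lceil a/2\rceil$, and
\item[\rm(ii)] on $(a,2)$-sparse instances with $T=a-1$,
\end{itemize}
even if all item values lie in $\{0,1,T\}$. In both cases, achieving any ratio larger than $1/T$ is NP-hard.
\end{theorem}
\begin{proof}
Note that $T\ge2$. Let $\varphi$ be a 3SAT formula. The base instance has one segment for each variable $x$.

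In case (i), the segment consists of $2T-1\le a$ items, each of value $1$ to a single \emph{variable agent}. Its first $T-1$ gaps are labeled $x$, and its last $T-1$ gaps are labeled $\overline x$.

In case (ii), the segment has two \emph{literal agents}, $x$ and $\overline x$. It consists of $T$ items of value $1$ to agent $x$, then a \emph{switch item} of value $T$ to both agents, and then $T$ items of value $1$ to agent $\overline x$. Each agent thus wants $T+1=a$ items. For $\ell\in\{x,\overline x\}$, the $T-1$ gaps between the unit-value items of agent $\ell$ are labeled $\ell$.

All other values are $0$. Both kinds of segment have the following properties.
\begin{enumerate}
\item For either $\ell\in\{x,\overline x\}$, the agents of the segment can receive disjoint blocks of value $T$ within it that span only gaps labeled $\ell$. In case (i), use the first or the last $T$ items. In case (ii), agent $\ell$ takes her unit-value items and the other agent takes the switch item.
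\item If every agent of the segment has value at least $2$, then one of its labeled gaps is spanned. In case (i), the agent holds two adjacent items of the segment. In case (ii), some literal agent lacks the switch item and so holds two adjacent unit-value items of her own.
\end{enumerate}
For each clause $\ell_1\vee\ell_2\vee\ell_3$, we forbid every triple of gaps labeled $\overline\ell_1,\overline\ell_2,\overline\ell_3$, respectively. Each packet is one item of value $T$. There are $(T-1)^3$ checkers per clause, and each wants $3\le a$ items that nobody else wants. So the extended instance has polynomial size and the required sparsity.

If $\varphi$ has a satisfying assignment, apply property~1 to the true literal of each variable. Every forbidden triple contains a gap with a false label, and this gap is not spanned. The partial allocation is safe, and Lemma~\ref{lem:check} gives $\OPTE\ge T$.

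Conversely, suppose that $\OPTE>1$. Values are integers, so Lemma~\ref{lem:check} yields a safe partial allocation with all values at least $2$. By property~2, each variable has a literal that labels a spanned gap. Choose one such literal per variable and make it true. If a clause were false, the negations of its three literals would all label spanned gaps. These gaps would form a forbidden triple, contradicting safety. Hence $\varphi$ is satisfiable.
\end{proof}

\section{Concluding remarks}
Assuming $\mathrm P\ne\mathrm{NP}$, we have determined the best approximation ratio for E-max on $(a,b)$-sparse instances, for both binary and general additive valuations. Under the same assumption, the polynomial cases are exactly these: $a\le3$ for binary E-max, $a\le2$ for additive E-max, $\min\{a,b\}\le2$ for non-wasteful allocation, and $a=1$ for U-max.

We have not determined the best ratio for U-max. For binary instances with a large constant $a$, our bounds approach $1-1/e$ from the algorithmic side and $10/11$ from the hardness side. The exponent in the running time of Theorem~\ref{thm:Uapprox} depends on $a$, and we do not know whether $1-1/e$ is achievable for unbounded $a$ or for general additive valuations. Another direction is to find the E-max thresholds when the items form a tree.

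\end{document}
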